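# Estimating Low-Rank Quantum Entropy Through Bounded Joint Measurements: A Nearly Quadratic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational entropy estimators process a few copies of a state in each circuit run and leave the rest to a classical training loop. They were proposed in the hope that the von Neumann entropy of a rank-$r$ state could be learned from $\mathrm{poly}(r)$ copies. We determine how many copies one run must process coherently for this to be possible. In dimension $d$, with adaptive measurements on at most $t$ copies at a time and $r^{2/3}\le t\le r^2$, the optimal number $N$ of copies for a small constant error satisfies
$$\log N=\Theta\big(\log r+\min\{\log d,\ (r^2/t)^{1/4}\}\big).$$
For $n$ qubits and polynomial rank, polynomially many copies therefore suffice if and only if $t=\Omega(r^2/\log^4r)$. Up to logarithms, a single run must consume as many copies as the whole optimal collective algorithm. For single-copy estimators and $r\ge C\log^6 d$, we prove that the complexity is $dr^2$ up to factors polylogarithmic in $d$, which is the cost of tomography. The lower bounds hold for every ansatz, loss function and training rule.

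## I. Introduction

Quantum mutual information and many other measures of correlation are built from the von Neumann entropy $S(\rho)=-\mathrm{Tr}\,\rho\log\rho$. Estimating the entropy of a general $n$-qubit state takes exponentially many copies. It is therefore natural to assume a bound $r$ on the rank and ask for a cost polynomial in $r$ and $n$.

Shin, Lee and Jeong [1] approached this question with a quantum neural network trained on a quantum Donsker–Varadhan representation. At constant error their scheme uses $O(r^2n^2\,n_{\rm params}n_{\rm train})$ copies, where the last two factors count circuit parameters and training steps. They left open whether the total can be polynomial. Related estimators and guarantees appear in [2–4]. All of these methods keep quantum information for a short run and then pass classical data to an optimizer.

With one collective measurement, the problem is understood. Weak Schur sampling does not depend on the ambient dimension, so $O(r^2)$ copies suffice [5]. Logarithmic savings are possible [6,7], and $r^2/\mathrm{polylog}\,r$ copies are necessary [8,9]. These bounds concern the total number of copies. They do not say how many must be processed together.

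Less is known when a run is limited to $t$ copies. For $t=1$, purity testing already needs $\Omega(\sqrt d)$ copies [10]. Ye, Liu and Deng [11] showed that spectra with the same first $t$ moments need about $\sqrt d/r$ copies to distinguish; see also [12]. That argument cannot reach $t\ge r$, because $r$ moments determine a rank-$r$ spectrum. For fixed $r$, Liu [13] gives single-copy algorithms sublinear in $d$. Tight dependence on $t$ is known for tomography [14,15], but tomography lower bounds do not apply to estimating one number.

We prove two theorems.

1. For $r^{2/3}\le t\le r^2$, the complexity is $\min\{d,\exp((r^2/t)^{1/4})\}$ up to constant powers and polynomial factors in $r$ (Theorem 1). In particular, for $r=n^{\Theta(1)}$ and any fixed $\eta>0$, runs of $r^{2-\eta}$ copies need superpolynomially many copies in total.
2. For $t=1$ and $r\ge C\log^6d$, the complexity is $dr^2$ up to polylogarithmic factors (Theorem 2). In the scheme of [1], this forces $n_{\rm params}n_{\rm train}\ge2^n/\mathrm{poly}(n)$ in the worst case.

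The exponent $1/4$ has a simple origin. One run resolves eigenvalues down to the scale $t^{-1/2}$. Repeating it $e^{O(K)}$ times improves the resolution near zero by a factor $K^2$. The entropy requires resolution $1/r$, so $K^2\approx r/\sqrt t$.

Section II collects definitions and standard facts. Section III constructs the hard spectra. Sections IV and V prove the two theorems, and Sec. VI lists what remains open.

**Note on earlier techniques.** Moment matching for entropy follows the classical work of Wu and Yang [16]. The one-sided likelihood comparison in Sec. IV A comes from [10,11], and the trace tilt used there comes from [8]. The observable in Sec. IV B is a generating function of shifted symmetric functions [17]. Analytic continuation was used for statistical estimation in [18].

## II. Preliminaries

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and $C_\varepsilon$ depends only on $\varepsilon$. We write $H(\alpha)$ for Shannon entropy.

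### A. Estimation with bounded joint measurements

A *$t$-copy protocol* proceeds in rounds. In each round it measures at most $t$ fresh copies of $\rho$ with a finite-outcome POVM, chosen using earlier outcomes and classical randomness. Only classical information is kept between rounds. Circuit size, ancillas and classical computation are unrestricted. A circuit that loads copies sequentially is covered, with $t$ counting the copies consumed in one coherent run.

Let $N_t=N_t(d,r,\varepsilon)$ be the least number of copies with which such a protocol estimates $S(\rho)$ within $\varepsilon$, with probability at least $2/3$, for every state of rank at most $r$ on $\mathbb C^d$. For small fixed $\varepsilon$ and $d\ge r\ge2$,
$$c\,r/\log r\le N_t\le C_\varepsilon\,dr^2\log^2r. \tag{1}$$
The left inequality is the classical bound [16], applied to diagonal states. For the right inequality, single-copy tomography reaches trace distance $\delta$ with $O(dr^2/\delta^2)$ copies [19]. Round the estimate to rank $r$ and apply Fannes' inequality in dimension $2r$.

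### B. The Schur–Weyl distribution

Let $p_k(\alpha)=\sum_a\alpha_a^k$. For a permutation $\pi$, let $p_\pi$ be the product of the $p_k$ over its cycle lengths. If $\alpha$ is a probability vector with entries at most $\Lambda$, then $p_k\le\Lambda^{k-1}$, and hence
$$\sum_{\pi\in S_m}p_\pi(\alpha)\,x^{m-\mathrm{cyc}(\pi)}\le\prod_{j<m}(1+j\Lambda x)\qquad(x\ge0). \tag{2}$$

For a partition $\lambda\vdash t$, let $f^\lambda$ be the dimension of the corresponding representation of $S_t$, and let $s_\lambda$ be the Schur function. The content $c(\square)$ of a box is its column index minus its row index. We use the following standard facts [20,21].

* On the $\lambda$-isotypic component of $(\mathbb C^d)^{\otimes t}$, the operator $\sum_\pi p_\pi(\alpha)\pi$ acts as $t!\,s_\lambda(\alpha)/f^\lambda$. This component has dimension $f^\lambda s_\lambda(1^d)$, where
$$s_\lambda(1^d)=\frac{f^\lambda}{t!}\prod_{\square\in\lambda}(d+c(\square)). \tag{3}$$
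* Weak Schur sampling on a state of spectrum $\alpha$ returns $\lambda$ with probability $f^\lambda s_\lambda(\alpha)$. The first row and first column of $\lambda$ are distributed as the longest weakly increasing and longest strictly decreasing subsequences of a word of $t$ independent letters drawn from $\alpha$.
* The operator $p_k^\perp=k\,\partial/\partial p_k$ maps $s_\nu$ to the signed sum of the $s_\mu$ obtained by removing a border strip of size $k$ (the Murnaghan–Nakayama rule).

### C. Random low-rank states

Let $G$ be a $d\times r$ matrix of independent standard complex Gaussians, with columns $g_a$ and Frobenius norm $|G|$. For a probability vector $\alpha$, put
$$X=\frac1d\sum_{a=1}^r\alpha_ag_ag_a^\dagger,\qquad T=\mathrm{Tr}X,\qquad\rho=X/T. \tag{4}$$
Wick's formula gives $\mathbb EX^{\otimes t}=d^{-t}\sum_\pi p_\pi(\alpha)\pi$. Jensen's inequality and (2) then give
$$1\le Z_m:=\mathbb ET^m\le e^{m^2/2d}. \tag{5}$$

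**Lemma 1.** *If $r\ge2$ and $d\ge Cr$, then $|S(\rho)-H(\alpha)|\le C\sqrt{r/d}\,\log r$ except with probability $2e^{-r}$.*

*Proof.* Except with this probability, the eigenvalues of $G^\dagger G/d$ lie in $[e^{-\delta},e^\delta]$, with $\delta=C\sqrt{r/d}$ [22]. By the min–max principle, the ordered nonzero eigenvalues of $\rho$ agree with the ordered $\alpha_a$ up to factors $e^{\pm2\delta}$. The entropies thus differ by at most $(e^{2\delta}-1)H(\alpha)+2\delta$. ∎

## III. Moment-Preserving Deformations of a Spectrum

Both lower bounds use one path of spectra, along which the entropy changes while many moments stay exactly fixed.

**Lemma 2.** *There is an absolute constant $\gamma>0$ with the following property. For all integers $K\ge1$ and $r\ge CK^3$, there is a $C^1$ path $\alpha(s)$, $0\le s\le1$, of probability vectors of length $r$ such that:*

1. *$p_1,\dots,p_K$ are constant along the path;*
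2. *$1/(2r)\le\alpha_a\le\Lambda:=6K^2/r$ and $\sum_a|\dot\alpha_a|\le1$;*
3. *some $r_0\ge r/2$ entries are constant and equal to $w/r_0$, where $w\ge1/2$;*
4. *$H(\alpha(1))-H(\alpha(0))\ge\gamma$.*

*Proof.* See Appendix A. ∎

Set $\varepsilon_0=\gamma/4$. Suppose two priors on states have entropies within $\gamma/8$ of $H(\alpha(0))$ and $H(\alpha(1))$, respectively, each with probability at least $0.99$. An estimator with error $\varepsilon_0$ then distinguishes them, so its two transcript distributions satisfy
$$\mathrm{TV}(P_0,P_1)\ge1/4. \tag{6}$$
We will bound this distance uniformly over deterministic protocols. Conditioning on the random seed then covers randomized protocols.

The next lemma shows that Schur functions barely change along the path, even for diagrams with far more than $K$ boxes.

**Lemma 3.** *Let $R=\lfloor r/(900K^2)\rfloor\ge1$. If $\lambda$ fits in the $R\times R$ square, then*
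$$\Big|\frac{d}{ds}s_\lambda(\alpha(s))\Big|\le200R^2e^{-K}\,s_\lambda(\alpha(s)).$$

*Proof.* Split $\alpha=(x,y)$, where $x$ consists of the $r_0$ constant entries. We first bound $p_k^\perp s_\nu(x)$ for $\nu\subseteq\lambda$. It vanishes if $k>2R$, since there is no border strip of that size. Assume $k\le2R$.

Let $\nu$ have $L\le R$ rows and put $c_i=\nu_i-i$. Frobenius' formula reads
$$\frac{f^\nu}{|\nu|!}=\frac{\prod_{i<j}(c_i-c_j)}{\prod_i(c_i+L)!}.$$
Removing a strip whose top box ends row $i$ replaces $c_i$ by $c_i-k$. It deletes boxes with contents $c_i,\dots,c_i-k+1$, and its sign is the sign of the permutation that reorders the $c_j$. Together with (3), this gives
$$\frac{(p_k^\perp s_\nu)(x)}{s_\nu(x)}=w^{-k}\sum_{i=1}^L\Phi(c_i)\prod_{j\ne i}\Big(1-\frac k{c_i-c_j}\Big),\qquad\Phi(u)=\prod_{m=0}^{k-1}\frac{u+L-m}{1+(u-m)/r_0}.$$
Indices that do not correspond to a strip contribute zero.

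Since $4R\le r_0/2$, the function $\Phi$ is analytic on $|u|\le2R$ and is bounded there by $(10R)^k$. By the residue theorem, the sum over $i$ equals
$$-\frac1{2\pi ik}\oint_{|u|=2R}\Phi(u)\prod_{j=1}^L\Big(1-\frac k{u-c_j}\Big)du.$$
On the contour $|u-c_j|\ge R$, so the last product has modulus at most $e^k$. Hence
$$|(p_k^\perp s_\nu)(x)|\le2R(20eR)^k\,s_\nu(x).$$

Now $s_\lambda(x,y)=\sum_{\nu\subseteq\lambda}s_\nu(x)s_{\lambda/\nu}(y)$, and every $s_{\lambda/\nu}(y)$ is nonnegative. Differentiating this identity with respect to $p_k(x)$ shows that the same bound holds for $(p_k^\perp s_\lambda)(\alpha)$ relative to $s_\lambda(\alpha)$.

Finally, $\dot s_\lambda=\sum_{k>K}(\dot p_k/k)\,p_k^\perp s_\lambda$ and $|\dot p_k|/k\le\Lambda^{k-1}$. Since $20eR\Lambda\le1/e$,
$$|\dot s_\lambda|/s_\lambda\le40eR^2\sum_{k\ge K}e^{-k}\le200R^2e^{-K}.\qquad∎$$

**Proposition 1.** *If $r\ge CK^3$ and $t\le cr^2/K^4$, then*
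$$\sum_{\lambda\vdash t}f^\lambda\,\big|s_\lambda(\alpha(0))-s_\lambda(\alpha(1))\big|\le Cr^2e^{-K}.$$

*Proof.* The hypotheses give $R\ge\max\{K,7\sqrt t\}$. By Lemma 3, diagrams inside the square contribute at most $200R^2e^{-K}$.

A given subword of length $R$ is weakly increasing with probability $h_R(\alpha)=\sum_{\pi\in S_R}p_\pi/R!$. This is at most $2^R/R!$ by (2). It is strictly decreasing with probability at most $1/R!$. Under either spectrum, the probability that $\lambda$ leaves the square is therefore at most
$$2\binom tR\frac{2^R}{R!}\le2\Big(\frac{2e^2t}{R^2}\Big)^R\le2e^{-R}\le2e^{-K}.\qquad∎$$

## IV. Von Neumann Entropy Estimation with Joint Measurements

**Theorem 1.** *Fix $0<\varepsilon\le\varepsilon_0$. For all sufficiently large $r$, all $d\ge r$, and $r^{2/3}\le t\le r^2$,*
$$\log N_t=\Theta_\varepsilon\Big(\log r+\min\big\{\log d,\ (r^2/t)^{1/4}\big\}\Big).$$
*For $t<r^{2/3}$, the lower bound holds with $r^{1/3}$ in place of $(r^2/t)^{1/4}$.*

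### A. Lower bound for adaptive protocols

**Proposition 2.** *Let $K=\lfloor c\min\{(r^2/t)^{1/4},r^{1/3}\}\rfloor\ge1$. If $r$ is sufficiently large, $d\ge Cr\log^2r$ and $\varepsilon\le\varepsilon_0$, then*
$$N_t\ge c\min\{\sqrt d,\ e^K/r^2\}.$$

*Proof.* Consider a protocol using $N\le c\sqrt d$ copies. We may assume $t\le N$. Merge consecutive rounds until at least $t$ copies have been used, and pad each merged round to $2t$ copies. This increases the total by a factor of at most four. After renaming, the protocol has $m$ rounds of exactly $t$ copies, $N=mt$, and Proposition 1 still applies.

For $s\in\{0,1\}$, use the state (4) with spectrum parameter $\alpha(s)$, and tilt the Gaussian law by the density $T^N/Z_N$. By Cauchy–Schwarz and (5), the exceptional event in Lemma 1 has tilted probability at most $(2e^{-r}Z_{2N})^{1/2}$. Thus (6) applies.

A transcript $o$ determines POVM elements $F_1,\dots,F_m$. Its probability is
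$$P_s(o)=Z_N^{-1}\,\mathbb E\prod_{j=1}^m\mathrm{Tr}(F_jX^{\otimes t}).$$
Each factor is a sum of squared moduli of homogeneous holomorphic polynomials in $G$. For such polynomials, Bombieri's inequality [23] states that $\mathbb E|AB|^2\ge\mathbb E|A|^2\,\mathbb E|B|^2$. Applying it repeatedly and using (5), we obtain
$$P_s(o)\ge e^{-N^2/2d}\,Q_s(o),\qquad Q_s(o)=\prod_j\mathrm{Tr}(F_j\tau_s),\qquad\tau_s=\mathbb EX^{\otimes t}/Z_t.$$
Here $Q_s$ is the transcript distribution when every round receives a fresh copy of $\tau_s$. Hence $\mathrm{TV}(P_s,Q_s)\le N^2/2d$.

The operator $\mathbb EX^{\otimes t}$ is scalar on each isotypic component. Its trace on the component $\lambda$ is $f^\lambda s_\lambda(\alpha(s))\prod_\square(1+c(\square)/d)$, and the product is at most $e^{t^2/2d}\le2$. Proposition 1 therefore gives $\|\tau_0-\tau_1\|_1\le Cr^2e^{-K}$. Replacing the $m$ inputs one at a time,
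$$\tfrac14\le\mathrm{TV}(P_0,P_1)\le N^2/d+Cmr^2e^{-K}.$$
This proves the claim. ∎

### B. A matching estimator

For a spectrum $\alpha$, define
$$\ell_\alpha(z)=\sum_a\log(1+z\alpha_a)=\log\det(I+z\rho).$$
We estimate this function for $z$ up to order $\sqrt t$ and then show that these values determine the entropy stably.

Draw a Poisson number $J$ of copies, with mean $\tau=t/4$. Define
$$W_z=\sum_{B\subseteq[J]}(z/\tau)^{|B|}A_B,\qquad A_B=\sum_{\pi\in S_B}\mathrm{sgn}(\pi)\,\pi.$$
Each $W_z$ is central in the group algebra of $S_J$. One weak Schur sample thus measures all the $W_z$ simultaneously.

**Lemma 4.** *For $0\le z<\sqrt\tau$, the measured value satisfies*
$$\mathbb EW_z=\det(I+z\rho),\qquad\mathbb EW_z^2\le\frac{\det(I+z\rho)^2}{1-z^2/\tau}.$$

*Proof.* Write $e_k$ for the elementary symmetric polynomials. We have $\mathrm{Tr}(A_{[k]}\rho^{\otimes k})=k!\,e_k(\alpha)$ and $\mathbb E\binom Jk=\tau^k/k!$. This gives the first identity.

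For disjoint sets $M,B$, taking matrix elements in an eigenbasis of $\rho$ gives
$$\sum_{i\ge0}\frac{z^i}{i!}\,\mathrm{Tr}_B\big[A_{M\cup B}\,\rho^{\otimes B}\big]\Big|_{|B|=i}=\det(I+z\rho)\,A_M\big((I+z\rho)^{-1}\big)^{\otimes M}.$$
Indeed, the labels on $B$ must be distinct and must avoid the labels on $M$. Summing over them gives the product of $1+z\alpha_a$ over the labels absent from $M$.

Expand $W_z^2$ according to the intersection $M$ of the two subsets. For intersection size $m$ and difference sizes $i,j$, the expected number of pairs is $\tau^{m+i+j}/(m!\,i!\,j!)$. Apply the preceding identity to both differences, and use $A_M^2=m!\,A_M$. The result is
$$\mathbb EW_z^2=\det(I+z\rho)^2\sum_{m\ge0}(z^2/\tau)^m\,m!\,e_m\big(\rho(I+z\rho)^{-2}\big).$$
For a positive matrix $Y$ of trace at most one, $m!\,e_m(Y)\le1$. ∎

**Lemma 5.** *Let $0<z_0\le r$ and $\delta=\exp(-C_\varepsilon\sqrt{r/z_0})$. If probability vectors $\alpha,\beta$ of length $r$ satisfy $|\ell_\alpha-\ell_\beta|\le\delta$ on $[0,z_0]$, then $|H(\alpha)-H(\beta)|\le\varepsilon$.*

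*Proof.* Put
$$g(z)=\frac1{z^2}\int_0^z(\ell_\alpha-\ell_\beta)(u)\,du=\sum_a\alpha_a\phi(z\alpha_a)-\sum_a\beta_a\phi(z\beta_a),$$
where $\phi(x)=((1+x)\log(1+x)-x)/x^2$. The function $\phi$ is analytic and bounded on $\mathbb C\setminus(-\infty,-1]$. So $g$ is analytic there, with $|g|\le C$.

The identity $-x\log x=\int_0^\infty[\log(1+ux)-x\log(1+u)]u^{-2}du$ and Fubini's theorem give
$$H(\alpha)-H(\beta)=2\int_0^\infty g(z)\,\frac{dz}z.$$
We bound this integral on three ranges.

Both $\ell_\alpha(u)$ and $\ell_\beta(u)$ lie in $[u-u^2/2,u]$. On $[0,z_0]$ we therefore have $|g(z)|\le\min\{z/6,\delta/z\}\le\sqrt\delta$, and this range contributes at most $\sqrt\delta$ to the integral.

Both functions also lie between $0$ and $r\log(1+u/r)\le\sqrt{ru}$. Hence $|g(z)|\le\sqrt{r/z}$. The range $z\ge Z:=144r/\varepsilon^2$ contributes at most $\varepsilon/6$.

For $z_0<z<Z$, apply the two-constants theorem [24] on $\mathbb C\setminus(-\infty,z_0]$. The map $z\mapsto\sqrt{z-z_0}$ shows that the harmonic measure of $[0,z_0]$ from $z$ is $(2/\pi)\arcsin\sqrt{z_0/z}$. Thus
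$$|g(z)|\le C\,\delta^{\sqrt{z_0/z}/\pi}.$$
This range contributes at most $Ce^{-y}/y$, where $y=\pi^{-1}\sqrt{z_0/Z}\,\log(1/\delta)$. For sufficiently large $C_\varepsilon$, each of the three contributions is at most $\varepsilon/6$. ∎

**Proposition 3.** *If $C_\varepsilon r^{2/5}\le t\le r^2$, then for every $d$,*
$$N_t\le r^3\exp\big(C_\varepsilon(r^2/t)^{1/4}\big).$$

*Proof.* Let $z_0=\sqrt{t/8}$, take $\delta$ from Lemma 5, and put $\eta=\delta/4$. If the Poisson size exceeds $t$, skip the round and record zero for every $W_z$. This happens with probability at most $e^{-t/2}$.

By Lemma 4 and Cauchy–Schwarz, for $z\le z_0$ the recorded value has relative variance at most $2$ and relative bias at most $\sqrt2e^{-t/4}$. The lower bound on $t$ makes the bias at most $\eta/2$.

Average over $\lceil Cz_0/\eta^3\rceil$ rounds, and choose a grid of spacing at most $\eta$ in $[0,z_0]$. By Chebyshev's inequality and a union bound, with probability at least $2/3$ the averages satisfy
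$$\big|\overline W_z\,e^{-\ell_\alpha(z)}-1\big|\le\eta$$
at every grid point. Output $H(\beta)$ for any probability vector $\beta$ of length $r$ satisfying the same inequalities.

Then $|\ell_\alpha-\ell_\beta|\le3\eta$ on the grid. The difference is $1$-Lipschitz, so it is at most $\delta$ on $[0,z_0]$, and Lemma 5 applies. The protocol uses $O(t^{3/2}\delta^{-3})$ copies. ∎

*Proof of Theorem 1.* The upper bound follows from (1) and Proposition 3.

For the lower bound, (1) gives $N_t\ge\sqrt r$ when $r$ is large. This suffices if $d<Cr\log^2r$ or if the integer $K$ in Proposition 2 is bounded. Otherwise Proposition 2 gives $N_t^5\ge r^2N_t\ge c\min\{\sqrt d,e^K\}$. ∎

**Corollary 1.** *Let $d=2^n$ and $r=n^{\Theta(1)}$, and fix $\varepsilon\le\varepsilon_0$. Estimation with $\mathrm{poly}(n)$ copies is possible if and only if $t=\Omega(r^2/\log^4r)$. If $r\ge n^3$ and $t\le r^2/n^4$, then $2^{\Omega(n)}$ copies are necessary.*

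## V. Von Neumann Entropy Estimation with Single-Copy Networks

The estimator of [1] has $t=1$. In this case we can also determine the polynomial.

**Theorem 2.** *Fix $0<\varepsilon\le\varepsilon_0$. If $d\ge2$ and $C\log^6d\le r\le d$, then*
$$\frac{c\,dr^2}{\log^{14}d}\le N_1\le C_\varepsilon\,dr^2\log^2r.$$

Only the lower bound needs proof. Decrease $r$, if necessary, to $\lfloor d/(C\log^2d)\rfloor$, so that Lemma 1 gives the required entropy concentration. This costs a factor $O(\log^4d)$ in the bound. Set
$$K=\lceil4\log d\rceil,\qquad q=2K+2,$$
and consider a protocol with $N\le c\,dr^2/K^{10}$ rounds.

Use the untilted prior (4) with parameter $\alpha(s)$. Refine each POVM to the form $\{w_vvv^\dagger\}$, with unit vectors $v$. Write $\rho_v=\langle v|\rho|v\rangle$. Almost surely $\rho_v>0$ for all of the finitely many vectors in the protocol. For the outcome $v_i$ of round $i$, define
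$$Y_i=v_iv_i^\dagger/\rho_{v_i}-I.$$
Conditionally on $G$, these are martingale differences.

A low-rank state has a large kernel, so a protocol might try to make $\rho_v$ very small. The next lemma rules this out to the extent we need.

**Lemma 6.** *For every $s$ and every fixed $B\subseteq[N]$,*
$$\Big(\mathbb E\Big\|\sum_{i\in B}Y_i\Big\|^q\Big)^{1/q}\le\mu:=C\big(K^2\sqrt{Nd}+K^3d\big),$$
*where $\|\cdot\|$ is the operator norm and the expectation is over $G$ and the transcript.*

*Proof.* See Appendix B. ∎

Our assumptions give $\mu\le c'dr/K^3$, where $c'$ can be made arbitrarily small by the choice of constants.

*Proof of Theorem 2.* The likelihood of a transcript $o$ is
$$L_o(X)=\prod_i\frac{w_{v_i}\langle v_i|X|v_i\rangle}{\mathrm{Tr}X},$$
and $P_s(o)=\mathbb EL_o(X)$. Let $\mathcal D$ be the matrix of commuting differential operators $\mathcal D_{xy}=\partial/\partial X_{yx}$. Gaussian integration by parts in $g_a$ gives
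$$\mathbb E\langle g_a|\mathcal D^jL_o|g_a\rangle=\mathbb E\,\mathrm{Tr}\,\mathcal D^jL_o+\frac{\alpha_a}d\,\mathbb E\langle g_a|\mathcal D^{j+1}L_o|g_a\rangle.$$
The terms are integrable for $j\le K$, because derivatives of $L_o$ of order $j$ are bounded by a constant times $T^{-j}$.

Apply this identity $K$ times to $\dot P_s(o)=d^{-1}\sum_a\dot\alpha_a\mathbb E\langle g_a|\mathcal DL_o|g_a\rangle$. Every trace term has a coefficient $\sum_a\dot\alpha_a\alpha_a^{j-1}=0$. With $k=K+1$, what remains gives
$$\sum_o|\dot P_s(o)|\le(\Lambda/d)^K\max_a\mathbb E\Big[\frac{|g_a|^2}d\,\Big\|\frac{\mathcal D^kL_o}{L_o}\Big\|\Big]. \tag{7}$$
The last expectation is over both $G$ and $o$.

To compute the derivative, observe that
$$\frac{L_o(X+TE)}{L_o(X)}=\prod_i\Big(1+\frac{\mathrm{Tr}(Y_iE)}{1+\mathrm{Tr}E}\Big).$$
Applying $\mathcal D^k$ to a product of $k$ linear forms $\mathrm{Tr}(A_jE)$ gives the sum of the products of the $A_j$ in all orders. Extracting the part of degree $k$ therefore yields
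$$\frac{\mathcal D^kL_o}{L_o}=T^{-k}\sum_{l=1}^k\frac{k!}{l!}\binom{-l}{k-l}\sum_{i_1,\dots,i_l\text{ distinct}}Y_{i_1}\cdots Y_{i_l}.$$

Color the rounds independently and uniformly with $l$ colors, and let $M_j$ be the sum of the $Y_i$ of color $j$. The inner sum equals $l^l$ times the average of $M_1\cdots M_l$ over colorings. By Lemma 6 and Hölder's inequality, the operator norm of each such product has $L^2$ norm at most $\mu^l$.

We also have $T\ge|G|^2/(2dr)$, and $|G|^2$ has the Gamma distribution of shape $dr$. Thus the $L^2$ norm of $T^{-k}|g_a|^2/d$ is at most $C^k$. Substituting in (7),
$$\sum_o|\dot P_s(o)|\le(\Lambda/d)^K\,k\,(Ck\mu)^k=Ck^2\mu\,(Ck\Lambda\mu/d)^K\le Ck^2d^2e^{-K}.$$
The last step uses $\Lambda=6K^2/r$ and $\mu\le c'dr/K^3$. The right side is $O(K^2/d^2)$. Integrating over $s$ contradicts (6). ∎

**Corollary 2.** *Let $Cn^6\le r\le2^n$ and fix $\varepsilon\le\varepsilon_0$. Any implementation of the scheme of [1] that uses $O(r^2n^2n_{\rm params}n_{\rm train})$ copies and succeeds on all rank-$r$ states has $n_{\rm params}n_{\rm train}=\Omega(2^n/n^{16})$.*

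## VI. Conclusions

A rank bound alone does not make variational entropy estimation efficient. Classical repetition can compensate for a shorter coherent run, but shortening the run from $r^2$ to $t$ copies costs a factor $\exp(\Theta((r^2/t)^{1/4}))$, up to powers of $r$, until the cost becomes polynomial in $d$. Polynomial guarantees for short-run networks therefore need assumptions beyond low rank, for example on the eigenvectors.

Several questions remain open. We have not determined the exact power of $d$ for intermediate $t$, or the sharp dependence on $\varepsilon$. For $1<t<r^{2/3}$ we do not claim matching bounds in general. Proposition 3 bounds copies only, and does not bound classical running time. Finally, our theorems concern the entropy estimates from which [1] assembles mutual information. They leave open whether mutual information itself has the same threshold when both marginals have low rank.

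## Appendix

### A. Proof of Lemma 2

Use the nodes $\mathcal A=\{2,3,5\}\cup\{1^2,2^2,\dots,K^2\}$. Give node $a$ a multiplicity $n_a=\lceil r/(10a^2)\rceil$ and a position $y_a$ with $|y_a-a|\le1/4$. The spectrum contains $n_a$ copies of $y_a/r$.

Since $\sum_a1/a<2.7$ and $r\ge CK^3$, these entries number at most $r/2$ and have total mass at most $1/2$. Spread the remaining mass equally over the remaining entries. This gives the bounds on the entries in item 2.

Define $\omega_a(y)$ by the partial fraction expansion
$$\prod_{b\in\mathcal A}(1+u/y_b)^{-1}=\sum_a\frac{\omega_a}{u+y_a},\qquad\omega_a=y_a\prod_{b\ne a}\frac{y_b}{y_b-y_a}.$$
Expanding at infinity gives
$$\sum_a\omega_ay_a^j=0\qquad(0\le j\le K+1). \tag{8}$$
Integrating over $u\ge0$ gives
$$-\sum_a\omega_a\log y_a=\int_0^\infty\prod_b(1+u/y_b)^{-1}du\ge\Big(\sum_b1/y_b\Big)^{-1}\ge\frac14. \tag{9}$$

We claim that $|\omega_a|\le C/a^2$. First let $y_b=b$ for all $b$. For $a=j^2$, the square nodes contribute
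$$\prod_{i\le K,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(K!)^2}{(K-j)!\,(K+j)!}\le2.$$
The three other nodes contribute $O(a^{-3})$, which proves the claim for these $a$. For $a\in\{2,3,5\}$, the product is bounded because $\sum_ii^{-2}$ converges.

Moving the positions by at most $1/4$ multiplies the factor indexed by $b$ by at most $\exp(1/(4b)+1/|a-b|)$. These exponents have a uniformly bounded sum, since $|i^2-j^2|\ge(i-j)^2$. The claim follows throughout the allowed region.

Now solve
$$\dot y_a=\eta\,(r/n_a)\,\omega_a(y),\qquad y_a(0)=a.$$
We have $|\dot y_a|\le C\eta$. For a small absolute constant $\eta$, the solution stays in the allowed region for $0\le s\le1$, and the total speed of the spectrum is $\eta\sum_a|\omega_a|\le1$.

Equation (8) shows that the required moments are constant. In particular the moving mass is constant, which gives item 3. Finally, (8) and (9) give $\dot H\ge\eta/4$. ∎

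### B. Proof of Lemma 6

For random matrices, write $\|A\|_q=(\mathbb E\,\mathrm{Tr}|A|^q)^{1/q}$; for scalars this is the usual $L^q$ norm. The noncommutative Burkholder inequality [25,26] states that Hermitian martingale differences satisfy, for $q\ge2$,
$$\Big\|\sum_iY_i\Big\|_q\le Cq\Big(\Big\|\sum_i\mathbb E_{i-1}Y_i^2\Big\|_{q/2}^{1/2}+\Big(\sum_i\|Y_i\|_q^q\Big)^{1/q}\Big). \tag{10}$$
Here $\mathbb E_{i-1}$ conditions on $G$ and the first $i-1$ outcomes.

For the POVM used in round $i$, define
$$\beta_i=\Big(\mathbb E\sum_v\frac{w_v}d\,\rho_v^{-q}\Big)^{1/q}.$$
The weights $w_v/d$ sum to one. We prove by induction that $\beta_i\le\beta:=240K^2d$.

*Step 1: bounds on $\beta_i$ control the martingale.* We have $0\le\mathbb E_{i-1}Y_i^2\le\sum_vw_vvv^\dagger/\rho_v$. Jensen's trace inequality gives $\|\mathbb E_{i-1}Y_i^2\|_{q/2}\le d^{2/q}\beta_i$.

The eigenvalues of $Y_i$ are $\rho_{v_i}^{-1}-1$ and $-1$, so $\|Y_i\|_q^q\le2d\beta_i^q$. Both $d^{1/q}$ and $N^{1/q}$ are bounded. For any fixed set $B$ of rounds with $\beta_i\le\beta$, inequality (10) thus gives
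$$\Big\|\sum_{i\in B}Y_i\Big\|_q\le Cq(\sqrt{N\beta}+\beta)\le\mu. \tag{11}$$

*Step 2: the martingale controls the posterior.* Suppose the inductive bound holds before round $i$, and put $M=\sum_{j<i}Y_j$. Given the earlier outcomes, the density of $G$ is proportional to
$$\psi(G)=e^{-|G|^2}\prod_{j<i}\frac{\langle v_j|X|v_j\rangle}T.$$
Fix a vector $v$ of the next POVM. Let $y=v^\dagger G\in\mathbb C^r$, hold the orthogonal rows of $G$ fixed, and put $\Delta=\sum_a\partial_{y_a}\partial_{\bar y_a}$. Using $\sum_a\alpha_a=1$ and $\alpha_a\le\Lambda$, direct differentiation gives
$$\Delta\log\langle v_j|X|v_j\rangle\ge\frac{(1-\Lambda)\langle v|(I+Y_j)|v\rangle}{dT},\qquad\Delta\log T\le\frac1{dT}.$$
Consequently, almost everywhere,
$$-\Delta\log\psi\le V:=r+\frac{\|M\|+\Lambda N}{dT}. \tag{12}$$

*Step 3: Hardy's inequality.* With $\nabla$ the real gradient on $\mathbb R^{2r}$,
$$-\psi\,\Delta\log\psi=|\nabla\sqrt\psi|^2-\Delta\psi.$$
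Multiply by $|y|^{-2q+2}$ and integrate over $y$. For almost all values of the other rows, $\psi$ is smooth with Gaussian decay and $\sqrt\psi$ is locally Lipschitz. Since $q<r$, integration by parts is valid, and
$$\Delta|y|^{-2q+2}=(q-1)(q-r)|y|^{-2q}\le0.$$
So the term $-\Delta\psi$ contributes a nonnegative amount. For the other term, the weighted Hardy inequality in $\mathbb R^{2r}$ states that
$$\int|y|^{-2q+2}\,|\nabla\sqrt\psi|^2\ge(r-q)^2\int|y|^{-2q}\,\psi.$$

Average over the other rows, over the earlier outcomes, and over an auxiliary choice of $v$ with probabilities $w_v/d$. By (12),
$$(r-q)^2\,\mathbb E|y|^{-2q}\le\mathbb E\big[V|y|^{-2q+2}\big].$$
The left side is finite, because each of the finitely many posteriors has bounded density relative to the Gaussian. Hölder's inequality now gives
$$\big\||y|^{-2}\big\|_q\le\|V\|_q/(r-q)^2. \tag{13}$$

*Step 4: closing the induction.* The state $\rho$ depends only on $G/|G|$. Hence $|G|$ is independent of $G/|G|$, the outcomes and $v$ jointly. Its Gamma law gives
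$$1/(dr)\le\big\||G|^{-2}\big\|_q\le2/(dr).$$
Use $T\ge|G|^2/(2dr)$, the bound (11) for $M$, and $\mu+\Lambda N\le dr$. These give $\|V\|_q\le5r$. Since $q\le r/2$, inequality (13) gives $\||y|^{-2}\|_q\le20/r$.

By the same independence,
$$\big\||G|^2/|y|^2\big\|_q=\frac{\||y|^{-2}\|_q}{\||G|^{-2}\|_q}\le20d.$$
Finally, the bounds on the entries of $\alpha$ imply $\rho_v^{-1}\le12K^2|G|^2/|y|^2$. Hence $\beta_i\le240K^2d$. This completes the induction, and (11) proves the lemma. ∎

## References

[1] M. Shin, J. Lee and K. Jeong, *Estimating quantum mutual information through a quantum neural network*, arXiv:2306.14566.

[2] Z. Goldfeld, D. Patel, S. Sreekumar and M. M. Wilde, *Quantum neural estimation of entropies*, arXiv:2307.01171.

[3] M. Shin et al., *Disentangling quantum neural networks for unified estimation of quantum entropies and distance measures*, arXiv:2401.07716.

[4] S. Sreekumar, Z. Goldfeld and M. M. Wilde, *Performance guarantees for quantum neural estimation of entropies*, arXiv:2511.19289.

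[5] J. Acharya, I. Issa, N. V. Shende and A. B. Wagner, *Estimating quantum entropy*, IEEE J. Sel. Areas Inf. Theory **1**, 454 (2020).

[6] A. Pelecanos, J. Spilecki, E. Tang and J. Wright, *The Keyl–Werner algorithm is not optimal for spectrum estimation*, arXiv:2607.27117.

[7] Z. Chen, M. Gao and Q. Wang, *Optimal von Neumann entropy estimation*, arXiv:2608.11151.

[8] M. Fanizza, R. O'Donnell and C. Wadhwa, *Spectrum estimation is almost as hard as tomography*, arXiv:2607.29680.

[9] Q. Wang, *A unified complexity framework for quantum property testing*, arXiv:2608.02600.

[10] S. Chen, J. Cotler, H.-Y. Huang and J. Li, *Exponential separations between learning with and without quantum memory*, FOCS 2021.

[11] Q. Ye, Z. Liu and D.-L. Deng, *Exponential advantage from one more replica in estimating nonlinear properties of quantum states*, arXiv:2509.24000.

[12] S. Zeng, *The exact replica threshold for nonlinear moments of quantum states*, arXiv:2604.22627.

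[13] Z. Liu, *Optimal single-copy estimation of quantum state moments: the power of adaptivity*, arXiv:2609.37781.

[14] U. Keskin, J. Luo, M. Majid and M. Radzihovsky, *Tight lower bounds for state tomography with limited entanglement*, arXiv:2609.05718.

[15] A. Nayak and X. Zhou, *Optimal low-rank quantum state tomography with bounded-sample joint measurements*, arXiv:2609.10514.

[16] Y. Wu and P. Yang, *Minimax rates of entropy estimation on large alphabets via best polynomial approximation*, IEEE Trans. Inf. Theory **62**, 3702 (2016).

[17] A. Okounkov and G. Olshanski, *Shifted Schur functions*, St. Petersburg Math. J. **9**, 239 (1998).

[18] Y. Polyanskiy, A. T. Suresh and Y. Wu, *Sample complexity of population recovery*, COLT 2017.

[19] M. Guţă, J. Kahn, R. Kueng and J. A. Tropp, *Fast state tomography with optimal error bounds*, J. Phys. A **53**, 204001 (2020).

[20] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995).

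[21] R. O'Donnell and J. Wright, *Quantum spectrum testing*, STOC 2015.

[22] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, arXiv:1011.3027.

[23] B. Beauzamy, E. Bombieri, P. Enflo and H. L. Montgomery, *Products of polynomials in many variables*, J. Number Theory **36**, 219 (1990).

[24] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge, 1995).

[25] M. Junge and Q. Xu, *Noncommutative Burkholder/Rosenthal inequalities*, Ann. Probab. **31**, 948 (2003).

[26] N. Randrianantoanina, *Conditioned square functions for noncommutative martingales*, Ann. Probab. **35**, 1039 (2007).
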